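# HÖLDER RELIABILITY AND FAILURE OF SATURATION FOR DIMENSION-ADAPTIVE SPARSE GRIDS IN ELLIPTIC OPTIMAL CONTROL UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods for PDE optimization under uncertainty refine their sparse grids with the Gerstner–Griebel indicator $\eta$. Their convergence theory presumes saturation: the omitted surpluses sum to at most $C\eta$. We study this inequality for distributed elliptic control with a diffusion coefficient that is affine in uniformly distributed parameters. For a linear state equation with at least two modes, the first of them positive, it is false at the optimal control for all data outside a proper linear subspace, with Gauss or Clenshaw–Curtis rules. With Gauss rules we prove a bound $C\eta^\theta$ instead. It covers monotone semilinear equations and is uniform over bounded controls and in the number of parameters. It requires that the modes decay algebraically and that the target have a jump, or a suitable mismatch with the boundary condition, at a point where no mode is too small. Under these hypotheses the greedy algorithm converges at a dimension-independent algebraic rate, and the trust-region method with exact objective values and the unchanged indicator converges with polynomial complexity. For Clenshaw–Curtis rules we obtain convergence in each fixed dimension for all but countably many amplitudes of the random field. Examples show that the greedy rate can be arbitrarily far below that of a priori sparse grids and that the hypothesis on the target cannot be omitted.

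**Key words.** PDE optimization, uncertainty, sparse grids, adaptivity, saturation assumption, trust regions

**AMS subject classifications.** 49M15, 65D32, 65K05, 65N35, 90C15

## 1. Introduction

Each gradient of an objective function constrained by a partial differential equation (PDE) with random coefficients is a high-dimensional integral, and each quadrature node costs a state solve and an adjoint solve. Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [15] reduced this cost by letting a trust-region method direct the dimension-adaptive sparse-grid algorithm of Gerstner and Griebel [10]. That algorithm estimates the quadrature error by the sum $\eta$ of the norms of the surpluses adjacent to the current index set. The convergence theorem of [15] applies to the resulting method if

$$\mathcal T\le C\eta, \tag{1.1}$$

where $\mathcal T$ is the sum of the norms of all omitted surpluses. We call (1.1) *saturation*. It is left open in [15, Sec. 4.2], and a rigorous error estimator is asked for in [15, Sec. 6]. The later methods [16, 21] use the same indicator.

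In this paper we consider distributed control of elliptic equations whose diffusion coefficient is affine in $M$ uniformly distributed parameters. We obtain four results.

1. **The indicator is Hölder reliable** (Theorem 4.2). With Gauss rules, $\mathcal T\le C\eta^\theta$ for all admissible index sets and all controls in a ball, where $C$ and $\theta>0$ do not depend on $M$. The modes must decay algebraically, and the target must be singular at a point where no mode is too small (Assumptions 2.1 and 2.2). A dimension-independent rate for the greedy algorithm follows.
2. **Saturation is false** (Theorem 4.5). Suppose the state equation is linear, the first mode is positive, and the second is nonzero. With Gauss or Clenshaw–Curtis rules, (1.1) then fails at the optimal control for all data outside a proper linear subspace. It fails on the index sets that the algorithm itself generates.
3. **The trust-region method converges without saturation** (Theorem 5.2). Under the hypotheses of the first result, and with exact objective values, it needs polynomially many iterations and nodes. Neither $C$ nor $\theta$ has to be known. With Clenshaw–Curtis rules and fixed $M$, it converges for all but countably many amplitudes of the random field.
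4. **The greedy algorithm is not rate optimal** (Theorem 6.1). However fast the algebraic decay of the modes, its dimension-independent rate can be arbitrarily close to zero.

The literature on adaptive collocation either assumes reliability or changes the algorithm. Eigel, Ernst, Sprungk, and Tamellini [7] record that no convergence proof is available for the Gerstner–Griebel algorithm, and they give one under a reliability hypothesis. The hierarchical estimators in [2, 3] control the error under a saturation assumption. For affine diffusion, Guignard and Nobile [13] replace the indicator by a residual estimator on a larger margin, for which convergence is proved in [7, 8]. Garreis and Ulbrich [9] derive error estimates for a trust-region method based on low-rank tensors. Dimension-independent rates are known for index sets that are chosen a priori or merely shown to exist [6, 17, 22], and the greedy algorithm is commonly used to search for such sets [5, 17]. To our knowledge, Theorems 4.2 and 5.2 are the first reliability and convergence results for the unchanged indicator on a class of PDE problems that do not assume some form of saturation.

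Chkifa, Cohen, and Schwab [5] observed that the greedy algorithm can stall when a surplus happens to vanish. It is also known that multinomial factors make the expansion coefficients nonmonotone [1]. The failure proved here needs no vanishing surplus. The indicator examines each variable while the others are frozen at their means, and we show that releasing a positive mode always brings a singularity closer to the parameter domain. This is an instance of the double cone phenomenon of Borchers and Vladimirov [4, 20], for which we give a direct proof.

The positive results use the structure of the control problem. The adjoint inherits a singularity from the target, and no $L^2$ control can cancel it. Its strength is the reciprocal of the diffusion coefficient at one point, whose surpluses can be bounded from below. We extract it with concentrating test functions, in the spirit of coefficient identification [14].

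Sections 2 and 3 describe the problem and the quadrature. Section 4 analyzes the indicator, and Section 5 treats the trust-region method, whose convergence proof is in the appendix. Section 6 contains three examples.

## 2. Problem Formulation

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded domain with smooth boundary. We write $\|\cdot\|$ for the $L^2(D)$ norm and $B_R$ for the closed ball of radius $R$ in the real space $L^2(D)$. Let $E$ be the expectation for the uniform distribution on $\Gamma=[-1,1]^M$, and let

$$a(y,x)=a_0(x)+\sigma\sum_{j=1}^M y_j\psi_j(x),\qquad 0<\sigma\le1 .$$

We call $\sigma$ the amplitude and the $\psi_j$ the modes. Given $\alpha>0$, $f\in L^2(D)$, and a target $\bar w\in L^\infty(D)$, we consider

$$\min_{z\in L^2(D)}J(z)=E[\Phi(\cdot;z)]+\frac\alpha2\|z\|^2,\qquad \Phi(y;z)=\frac12\int_D\big(u(y;z)-\bar w\big)^2\,dx, \tag{2.1}$$

where $u(y;z)\in H_0^1(D)$ solves

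$$-\nabla\cdot(a\nabla u)+N(u)=f+z . \tag{2.2}$$

ASSUMPTION 2.1. *The function $N$ is entire, it is real and nondecreasing on $\mathbb R$, and $N(0)=0$. The functions $a_0,\psi_1,\psi_2,\dots$ belong to $C^2(\bar D)$, and there are $C_0,a_{\min}>0$ and $s>3/2$ such that*

$$\|\psi_j\|_{C^2}\le C_0j^{-s},\qquad a_0-\sum_{j\ge1}|\psi_j|\ge a_{\min}.$$

The gradient is $\nabla J(z)=\alpha z+E[p(\cdot;z)]$, where $p(y;z)\in H_0^1(D)$ solves the adjoint equation

$$-\nabla\cdot(a\nabla p)+N'(u)p=u-\bar w . \tag{2.3}$$

Assumption 2.1 holds throughout. The next assumption is used only for the positive results.

ASSUMPTION 2.2. *There are $x_0\in\bar D$, $\phi\in C_c^\infty(\mathbb R^d)$, $c_0,h_0>0$, and $t\ge0$ with the following properties.*

1. *For $0<h\le h_0$, the function $\phi_h(x)=h^{-d}\phi((x-x_0)/h)$ is supported in $D$, and $|\int_D\bar w\phi_h\,dx|\ge c_0$.*
2. *Either $\int\phi\,dx=0$, or $x_0\in\partial D$ and the normal derivatives of $a_0$ and of all $\psi_j$ vanish at $x_0$.*
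3. *$|\psi_j(x_0)|\ge c_0j^{-s-t}$ for all $j$.*

Conditions 1 and 2 hold if $\bar w$ has different one-sided limits at an interior point $x_0$ of a $C^1$ hypersurface. In that case take $\phi$ to be the difference of two bumps of equal mass on opposite sides of the tangent plane. They also hold if $\bar w$ is continuous and nonzero at a boundary point where the normal derivatives vanish. In that case take one bump centered on the inner normal.

We fix $R>0$. Unless stated otherwise, the constants $c,C>0$ may depend on the data and on $R$. They do not depend on $M$, $\sigma$, the control $z\in B_R$, or any index set.

LEMMA 2.3. *Let $\mathcal K$ be a bounded set of real functions $a\in C^2(\bar D)$ with $a\ge a_{\min}$. There is $\varepsilon_0\in(0,a_{\min}/2)$ such that $(a,z)\mapsto(u,p)\in H^2(D)\times W^{2,6}(D)$ has a bounded holomorphic extension to all complex $(a,z)$ with $\operatorname{dist}(a,\mathcal K)<\varepsilon_0$ and $\operatorname{dist}(z,B_R)<\varepsilon_0$.*

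*Proof.* We use the implicit function argument of [6]. On $\mathcal K\times B_R$, equation (2.2) has a unique solution, uniformly bounded in $H_0^1\cap L^\infty$ [19, Ch. 4] and hence in $H^2$. Thus $0\le N'(u)\le C$. By the energy estimate and $L^r$ regularity [11, Ch. 9], the operator $-\nabla\cdot a\nabla+N'(u)$ from $W^{2,r}\cap H_0^1$ to $L^r$ has a uniformly bounded inverse for $r=2$ and $r=6$.

Since $H^2\subset C(\bar D)$, the residual of (2.2) is an entire function of $(a,z,u)$ that is bounded on bounded sets. The implicit function theorem therefore extends $u$ boundedly to complex balls of a uniform radius about the points of $\mathcal K\times B_R$. Two extensions agree at the real points of their common domain, by uniqueness, and hence on all of it. After decreasing the radius, a Neumann series in (2.3) extends $p$. □

## 3. Stochastic Collocation

### 3.1. Generalized Sparse Grids

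Let $Q_0F=F(0)$, and let $Q_1,Q_2,\dots$ be symmetric rules on $[-1,1]$ with positive weights summing to one. Put $m_0=0$. For $k\ge1$, let $m_k$ be the lowest degree for which $Q_{k-1}$ is not exact. These numbers are even, and we assume that they increase strictly. Two families are of particular interest.

- *Gauss rules.* Here $Q_k$ is the Gauss–Legendre rule with $n_k$ nodes, where $n_0=1$ and $n_{k-1}<n_k\le3n_{k-1}$. Then $m_k=2n_{k-1}$.
- *Clenshaw–Curtis rules.* Here $Q_k$ has $2^k+1$ nodes for $k\ge1$. Then $m_1=2$, and $m_k=2^{k-1}+2$ for $k\ge2$.

Set $\Delta_0=Q_0$, $\Delta_k=Q_k-Q_{k-1}$, and $\Delta_\nu=\Delta_{\nu_1}\otimes\dots\otimes\Delta_{\nu_M}$ for $\nu\in\mathbb N_0^M$. A finite nonempty set $\mathcal O\subset\mathbb N_0^M$ is *admissible* if $\mu\le\nu\in\mathcal O$ implies $\mu\in\mathcal O$. Its neighbors $\mathcal N^+(\mathcal O)$ are the minimal elements of its complement. For an admissible set $\mathcal I$, define

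$$J_{\mathcal I}(z)=\sum_{\nu\in\mathcal I}\Delta_\nu\Phi(\cdot;z)+\frac\alpha2\|z\|^2,\qquad\text{so that}\qquad\nabla J_{\mathcal I}(z)=\alpha z+\sum_{\nu\in\mathcal I}\Delta_\nu p(\cdot;z).$$

### 3.2. Adaptive Selection of Index Sets

For an integrand $F$, the indicator, the largest neighboring surplus, and the tail are

$$\eta(\mathcal O)=\sum_{\nu\in\mathcal N^+(\mathcal O)}\|\Delta_\nu F\|,\qquad\tau(\mathcal O)=\max_{\nu\in\mathcal N^+(\mathcal O)}\|\Delta_\nu F\|,\qquad\mathcal T(\mathcal O)=\sum_{\nu\notin\mathcal O}\|\Delta_\nu F\| .$$

We append the argument $z$ when $F=p(\cdot;z)$. A *greedy step* adds to $\mathcal O$ a neighbor that attains $\tau(\mathcal O)$, with ties broken arbitrarily.

ALGORITHM 3.1 (Gerstner and Griebel [10]). *Set $\mathcal O_1=\{0\}$, and obtain $\mathcal O_{n+1}$ from $\mathcal O_n$ by a greedy step. The $n$th approximation uses the index set $\mathcal I_n=\mathcal O_n\cup\mathcal N^+(\mathcal O_n)$.*

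### 3.3. Upper Bounds for the Surpluses

Fix exponents

$$\tfrac12<s'<s-1,\qquad \tfrac1{2s'}<q<1 ,$$

on which the constants may also depend. Let $\mathcal E_r$ be the closed region bounded by the ellipse with foci $\pm1$ and sum of semiaxes $r>1$. If $F$ is holomorphic near $\mathcal E_r$ and bounded there by one, its $l$th Chebyshev coefficient has norm at most $2r^{-l}$. For $k\ge1$ this gives

$$\|\Delta_kF\|,\ \|(E-Q_{k-1})F\|\le\frac{4r^{-m_k}}{1-1/r}. \tag{3.1}$$

Let $\hat r_j=1+c_1j^{s'}/\sigma$, where $c_1C_0\sum_{j\ge1}j^{s'-s}<\varepsilon_0$, and let $\mathcal P=\prod_{j\le M}\mathcal E_{\hat r_j}$. Every point of $\mathcal E_r$ lies within $r-1$ of $[-1,1]$. By Lemma 2.3, the functions $u$, $p$, $\Phi$, and $1/a$ are therefore holomorphic near $\mathcal P$ and uniformly bounded on it. We write $\|F\|_{\mathcal P}$ for the supremum of $\|F\|$ over $\mathcal P$.

LEMMA 3.2. *There is $c_2>0$ such that, with*

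$$r_j=\max\{1+c_2,\ c_2j^{s'}/\sigma\},\qquad\beta_\nu=\prod_jr_j^{-m_{\nu_j}},$$

*every $F$ holomorphic near $\mathcal P$ satisfies $\|\Delta_\nu F\|\le C\beta_\nu\|F\|_{\mathcal P}$ and $E[F]=\sum_\nu\Delta_\nu F$. Moreover,*

$$\sum_\nu\beta_\nu^q\prod_j(1+2m_{\nu_j})\le C. \tag{3.2}$$

*For fixed $M$, this sum is finite for every positive exponent.*

*Proof.* Apply (3.1) in each variable with $\nu_j>0$. Each application contributes a factor $K\hat r_j^{-m_{\nu_j}}$, where $K=4(1+1/c_1)$. Put $c_2=c_1/\sqrt K$. If $r_j=c_2j^{s'}/\sigma$, then $K\hat r_j^{-m}\le r_j^{-m}$ for $m\ge2$. The number of remaining $j$ is bounded, and these satisfy $\hat r_j\ge r_j$. This proves the first estimate.

The $m_k$, $k\ge1$, are distinct positive even integers. Hence the sum in (3.2) is at most $\prod_j(1+Cr_j^{-2q})$, which is bounded because $2qs'>1$. For fixed $M$, each factor is finite for every positive exponent. Finally, $\sum_\nu\Delta_\nu F$ converges absolutely, and its partial sums over cubes are tensor rules, which converge to $E[F]$. □

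For $\|F\|_{\mathcal P}\le C$ it follows that

$$\eta(\mathcal O)\le\tau(\mathcal O)^{1-q}\sum_\nu\|\Delta_\nu F\|^q\le C\tau(\mathcal O)^{1-q}. \tag{3.3}$$

Greedy steps for a fixed $F$ select distinct indices. Along any infinite sequence of such steps, $\tau\to0$ and therefore $\eta\to0$.

For comparison, consider the a priori sets $\{\nu:\beta_\nu\ge\epsilon\}$. They contain at most $C\epsilon^{-q}$ indices, use at most $C\epsilon^{-q}$ Gauss nodes, and have tails at most $C\epsilon^{1-q}$. They thus achieve every algebraic rate below $2s-3$, uniformly in $M$. Sharper a priori rates are given in [22].

### 3.4. Lower Bounds for Rational Integrands

For $\zeta>1$, let $\rho(\zeta)=\zeta+\sqrt{\zeta^2-1}$. The next lemma follows from classical facts about the two families of rules [12, 18].

LEMMA 3.3. *(i) For Gauss rules and real $b_j$ with $\sum_j|b_j|<1$,*

$$\Delta_\nu\big[(1+b\cdot y)^{-1}\big]\ge\prod_j(|b_j|/2)^{m_{\nu_j}}.$$

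*(ii) For Gauss or Clenshaw–Curtis rules and each compact subset of $(1,\infty)$, there is $c>0$ such that, for all large $k$ and all $\zeta$ in that subset,*

$$(E-Q_{k-1})\big[(\zeta-y)^{-1}\big]\ge c\,m_k^{-3}\rho(\zeta)^{-m_k}.$$

*Proof.* (i) Expand

$$\Delta_\nu\big[(1+b\cdot y)^{-1}\big]=\sum_{l\in\mathbb N_0^M}\frac{|l|!}{l!}(-b)^l\prod_j\Delta_{\nu_j}[y^{l_j}]. \tag{3.4}$$

By symmetry, only even $l_j$ contribute. The $n$-point Gauss rule applied to $y^l$ is the $(1,1)$ entry of the $l$th power of the $n\times n$ Jacobi matrix. This matrix has zero diagonal and off-diagonal entries $i/\sqrt{4i^2-1}>1/2$. The entry is thus a sum of positive weights over closed paths in $\{1,\dots,n\}$.

Increasing $n$ adds paths, so $\Delta_k[y^l]\ge0$. The direct path from $1$ to $n_{k-1}+1$ and back gives $\Delta_k[y^{m_k}]\ge2^{-m_k}$. It remains to keep only the term $l_j=m_{\nu_j}$ in (3.4).

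(ii) Let $Q$ be the $n$-point Gauss rule and $P_n$ the Legendre polynomial. The function $(1-P_n(y)^2/P_n(\zeta)^2)/(\zeta-y)$ is a polynomial of degree $2n-1$ that equals $(\zeta-y)^{-1}$ at the nodes. Since $P_n(\zeta)\le\rho(\zeta)^n$,

$$(E-Q)\big[(\zeta-y)^{-1}\big]=\frac{E[P_n(y)^2/(\zeta-y)]}{P_n(\zeta)^2}\ge\frac{\rho(\zeta)^{-2n}}{(\zeta+1)(2n+1)} .$$

Now let $Q$ be the Clenshaw–Curtis rule with $n+1$ nodes, where $n\ge4$ is even. With $\rho=\rho(\zeta)$ and Chebyshev polynomials $\mathsf T_l$,

$$(\zeta-y)^{-1}=(\zeta^2-1)^{-1/2}\Big(1+2\sum_{l\ge1}\rho^{-l}\mathsf T_l(y)\Big).$$

The error $(E-Q)\mathsf T_l$ vanishes if $l$ is odd or $l\le n$. For even $l$ with $n<l<2n$, aliasing gives

$$(E-Q)\mathsf T_l=\frac1{(2n-l)^2-1}-\frac1{l^2-1}>0,$$

and this is at least $8n^{-3}$ for $l=n+2$. The terms with $l\ge2n$ contribute $O(\rho^{-2n})$. □

## 4. The Error Indicator

### 4.1. A Lower Bound for Every Surplus

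LEMMA 4.1. *Let Assumption 2.2 hold, and put $\omega_\nu=|\Delta_\nu[1/a(\cdot,x_0)]|$. Then, for all $\nu$ and all $z\in B_R$,*

$$\|\Delta_\nu p(\cdot;z)\|\ge c\,\beta_\nu\,(\omega_\nu/\beta_\nu)^{d+5}.$$

*Proof.* Let $\Delta_x$ denote the Laplacian. For $y\in\mathcal P$, equation (2.3) reads

$$\Delta_xp=\frac{\bar w}a+\mathcal R,\qquad\mathcal R=\frac{N'(u)p-u-\nabla a\cdot\nabla p}{a}.$$

For $d\le3$ we have $H^2\subset C^{0,1/2}$ and $W^{2,6}\subset C^{1,1/2}$. By Lemma 2.3, $\mathcal R$ is holomorphic in $y$ and uniformly bounded in $C^{0,1/2}(\bar D)$ for $y\in\mathcal P$ and $z\in B_R$.

We claim that $\mathcal R(y,x_0)\int\phi\,dx=0$. This is clear if $\int\phi\,dx=0$. Otherwise $x_0\in\partial D$. At that point $u=p=0$, the vector $\nabla p$ is normal, and $\nabla a$ is tangential, so $\mathcal R(y,x_0)=0$.

Testing with $\phi_h$ therefore gives

$$\int_Dp\,\Delta_x\phi_h\,dx=\frac1{a(y,x_0)}\int_D\bar w\phi_h\,dx+e_h(y), \tag{4.1}$$

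where

$$e_h(y)=\int_D\Big[\bar w(x)\Big(\frac1{a(y,x)}-\frac1{a(y,x_0)}\Big)+\mathcal R(y,x)-\mathcal R(y,x_0)\Big]\phi_h(x)\,dx .$$

The function $e_h$ is holomorphic, and $\|e_h\|_{\mathcal P}\le Ch^{1/2}$. Also, $\|\Delta_x\phi_h\|=Ch^{-2-d/2}$. Applying $\Delta_\nu$ to (4.1) and using Lemma 3.2 for $e_h$, we obtain

$$c_0\omega_\nu\le Ch^{-2-d/2}\|\Delta_\nu p\|+Ch^{1/2}\beta_\nu .$$

We may assume $\omega_\nu>0$. Lemma 3.2 gives $\omega_\nu\le C\beta_\nu$. For a small constant $c'$, the choice $h=c'(\omega_\nu/\beta_\nu)^2$ thus satisfies $h\le h_0$ and makes the last term at most $c_0\omega_\nu/2$. Hence $\|\Delta_\nu p\|\ge c\,\omega_\nu(\omega_\nu/\beta_\nu)^{d+4}$. □

### 4.2. Hölder Reliability

Define

$$\operatorname{err}(\mathcal O)=\sup_{z'\in B_R}\sum_{\nu\notin\mathcal O}\big(|\Delta_\nu\Phi(\cdot;z')|+\|\Delta_\nu p(\cdot;z')\|\big).$$

This quantity bounds $\mathcal T(\mathcal O;z')$. It also bounds $|J(z')-J_{\mathcal I}(z')|+\|\nabla J(z')-\nabla J_{\mathcal I}(z')\|$ for all $\mathcal I\supset\mathcal O$ and $z'\in B_R$. The next theorem thus says that the indicator at any one control bounds the objective and gradient errors at all controls in the ball.

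THEOREM 4.2. *Let Assumptions 2.1 and 2.2 hold, and use Gauss rules. There are $C>0$ and $\theta\in(0,1)$, independent of $M$ and $\sigma$, such that*

$$\operatorname{err}(\mathcal O)\le C\,\tau(\mathcal O;z)^\theta\le C\,\eta(\mathcal O;z)^\theta \tag{4.2}$$

*for every admissible $\mathcal O$ and every $z\in B_R$. Any exponent*

$$0<\theta<\theta_0=\frac{s-3/2}{s-1+(d+5)(t+1)}$$

*is allowed if $\sigma$ is below a threshold that depends on $\theta$ but not on $M$.*

*Proof.* Lemma 3.3(i) and Assumption 2.2 give $\omega_\nu\ge c\prod_j(c\,\sigma j^{-s-t})^{m_{\nu_j}}$. Put $t'=s+t-s'$. Since $r_j\ge c_2j^{s'}/\sigma$, there is a constant $K_1\ge1$ with

$$\omega_\nu/\beta_\nu\ge c\prod_j(K_1j^{t'})^{-m_{\nu_j}} .$$

Because $r_j\ge\max\{1+c_2,c_2j^{s'}\}$, there is $\kappa>0$, independent of $\sigma$, such that

$$(K_1j^{t'})^{d+5}\le r_j^\kappa\qquad\text{for all }j\ge1. \tag{4.3}$$

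Lemma 4.1 now gives $\|\Delta_\nu p(\cdot;z)\|\ge c\beta_\nu^{1+\kappa}$.

Every $\mu\notin\mathcal O$ satisfies $\mu\ge\nu$ for some $\nu\in\mathcal N^+(\mathcal O)$. Hence $\beta_\mu\le\beta_\nu\le C\tau(\mathcal O;z)^{1/(1+\kappa)}$. By Lemma 3.2,

$$\operatorname{err}(\mathcal O)\le C\sum_{\mu\notin\mathcal O}\beta_\mu^{1-q}\beta_\mu^q\le C\tau(\mathcal O;z)^\theta,\qquad\theta=\frac{1-q}{1+\kappa}.$$

If $c_2/\sigma\ge K_1^{s'/t'}$, then (4.3) holds with $\kappa=(d+5)t'/s'$. The resulting exponent tends to $\theta_0$ as $s'\to s-1$ and $q\to1/(2s-2)$. Smaller exponents are also allowed, since $\tau$ is bounded. □

COROLLARY 4.3. *Under the hypotheses of Theorem 4.2, Algorithm 3.1 applied to $p(\cdot;z)$, $z\in B_R$, satisfies*

$$\operatorname{err}(\mathcal O_n)\le Cn^{-\theta/q},$$

*with $C$ independent of $M$. For sufficiently small $\sigma$, the rate can be taken larger than $2s-3-2(d+5)(t+1)$.*

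*Proof.* The first $n$ greedy steps select distinct indices. By Lemma 3.2, some $i\le n$ has $\tau(\mathcal O_i;z)\le Cn^{-1/q}$. Apply (4.2) to $\mathcal O_i$, and use $\operatorname{err}(\mathcal O_n)\le\operatorname{err}(\mathcal O_i)$. For small $\sigma$, the ratio $\theta/q$ can be brought close to $2(s-1)\theta_0$, which exceeds the stated value. □

For other rules the terms of (3.4) may have different signs, and we obtain a qualitative statement.

THEOREM 4.4. *Let Assumptions 2.1 and 2.2 hold. Fix $M$ and any rules as in Section 3.1, for instance Clenshaw–Curtis rules. For every $\sigma\in(0,1]$ outside a countable set and every $\epsilon>0$, there is $\chi>0$ such that*

$$\eta(\mathcal O;z)\le\chi\quad\Longrightarrow\quad\operatorname{err}(\mathcal O)\le\epsilon$$

*for all admissible $\mathcal O$ and all $z\in B_R$. The countable set does not depend on $R$.*

*Proof.* The surplus $\Delta_\nu[1/a(\cdot,x_0)]$ is a rational function of $\sigma$. In (3.4), its term of lowest order in $\sigma$ is the one with $l_j=m_{\nu_j}$. This term is nonzero, because $\psi_j(x_0)\ne0$ and $\Delta_k[y^{m_k}]=(E-Q_{k-1})[y^{m_k}]\ne0$ for $k\ge1$. Outside a countable set of amplitudes, all $\omega_\nu$ are therefore positive.

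Choose an admissible set $\mathcal O^*$ with $\operatorname{err}(\mathcal O^*)\le\epsilon$. Let $\chi>0$ be smaller than the lower bound of Lemma 4.1 for every $\nu\in\mathcal O^*$. If $\eta(\mathcal O;z)\le\chi$, no neighbor of $\mathcal O$ lies in $\mathcal O^*$. Hence $\mathcal O^*\subset\mathcal O$. □

### 4.3. Failure of Saturation

In this subsection $N=0$, the values $M\ge2$ and $\sigma$ are fixed, and constants may depend on them. Assumption 2.2 is not needed. Let $S(y)$ be the solution operator of $-\nabla\cdot a(y)\nabla$ with Dirichlet conditions. Then

$$p(y;z)=S(y)^2(f+z)-S(y)\bar w .$$

We say that *saturation fails for $F$* if there is $\theta\in(0,1)$ such that the sets of Algorithm 3.1 satisfy

$$\mathcal T(\mathcal O_n)>\eta(\mathcal O_n)^\theta\qquad\text{for infinitely many }n. \tag{4.4}$$

Since $\eta(\mathcal O_n)\to0$, this excludes (1.1) for every $C$.

THEOREM 4.5. *Let Assumption 2.1 hold with $N=0$. Suppose $M\ge2$, $\psi_1>0$ on $\bar D$, and $\psi_2\not\equiv0$. Use Gauss or Clenshaw–Curtis rules.*

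*(i) Saturation fails for $S(\cdot)w$ for every $w\in L^2(D)$ such that $S(y_1,y_2,0,\dots,0)w$ is not independent of $y_2$.*

*(ii) For all $(f,\bar w)$ outside a proper linear subspace of $L^2(D)\times L^\infty(D)$, saturation fails for $p(\cdot;z_*)$, where $z_*$ is the optimal control.*

Part (i) concerns the state, and also the adjoint when $f+z=0$. The sign condition holds for the first Karhunen–Loève mode of every continuous, strictly positive covariance kernel, including the Matérn kernels.

The proof compares the surplus $\Delta_{ke_2}F$ with the sum of the surpluses that cannot enter $\mathcal O$ before it,

$$H_kF=\sum_{i\ge0}\sum_{l\ge k}\Delta_{ie_1+le_2}F=\big(E\otimes(E-Q_{k-1})\big)\big[F(y_1,y_2,0,\dots,0)\big].$$

LEMMA 4.6. *Let $F$ be holomorphic near $\mathcal P$, and let $1<\rho_-<\rho_+$. Suppose that $\|\Delta_{ke_2}F\|\le C\rho_+^{-m_k}$ for all $k$ and that $\|H_kF\|\ge\rho_-^{-m_k}$ for infinitely many $k$. Then (4.4) holds for every $\theta>\log\rho_-/\log\rho_+$.*

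*Proof.* If $ke_2\notin\mathcal O$, then $\mathcal T(\mathcal O)\ge\|H_kF\|$. If some $ke_2$ is never selected, neither is any larger multiple of $e_2$. Then $\mathcal T(\mathcal O_n)$ stays above a positive constant, while $\eta(\mathcal O_n)\to0$.

Otherwise, let $\mathcal O_n$ be the set to which $ke_2$ is added. Then $\tau(\mathcal O_n)\le C\rho_+^{-m_k}$. As $M$ is fixed, (3.3) holds with any exponent $q'\in(0,1)$ in place of $q$. Thus $\eta(\mathcal O_n)\le C\rho_+^{-(1-q')m_k}$. Choose $q'$ so that $\theta(1-q')\log\rho_+>\log\rho_-$. □

Equip $V=H_0^1(D)$ with the inner product $\int_Da_0\nabla u\cdot\nabla v\,dx$. Define self-adjoint operators $T_j$ by $\langle T_ju,v\rangle_V=\sigma\int_D\psi_j\nabla u\cdot\nabla v\,dx$. Then $T_1\ge\gamma I$ for some $\gamma>0$. For $v=S(0)w$, set

$$G(y_1,y_2)=\int_Dw\,S(y_1,y_2,0,\dots,0)w\,dx=\langle v,(I+y_1T_1+y_2T_2)^{-1}v\rangle_V, \tag{4.5}$$

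where the pairing is extended bilinearly to complex arguments.

For $y_1\in[-1,1]$ and $A=I+y_1T_1$, let $\mu_{y_1}$ be the spectral measure of $A^{-1/2}T_2A^{-1/2}$ at the vector $A^{-1/2}v$. Then

$$G(y_1,y_2)=\int\frac{d\mu_{y_1}(\lambda)}{1+\lambda y_2}. \tag{4.6}$$

By uniform ellipticity, these positive measures are supported in a fixed compact subset of $(-1,1)$. Put $\bar\mu=\frac12\int_{-1}^1\mu_{y_1}\,dy_1$, and define $\zeta_0,\bar\zeta\in(1,\infty]$ by

$$1/\zeta_0=\max\{|\lambda|:\lambda\in\operatorname{supp}\mu_0\},\qquad1/\bar\zeta=\max\{|\lambda|:\lambda\in\operatorname{supp}\bar\mu\}.$$

Thus $\zeta_0$ locates the nearest singularity in $y_2$ when $y_1$ is frozen at zero, and $\bar\zeta$ locates it after averaging over $y_1$.

LEMMA 4.7. *Under the hypothesis of Theorem 4.5(i), $\bar\zeta<\infty$ and $\zeta_0\ge\bar\zeta+\gamma/(2\|T_2\|)$.*

*Proof.* The moments of $\mu_{y_1}$ are $g_n(y_1)=\langle v,(A^{-1}T_2)^nA^{-1}v\rangle_V$. They are continuous in $y_1$, so $\mu_{y_1}$ is weakly continuous, and $\operatorname{supp}\mu_{y_1}\subset\operatorname{supp}\bar\mu$ for every $y_1\in[-1,1]$. If $\bar\zeta=\infty$, then $T_2A^{-1}v=0$ for all $y_1$. The solution would then equal $A^{-1}v$ for all $y_2$, contrary to the hypothesis.

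*Step 1: extension near the real segment.* The $g_n$ are holomorphic and bounded by $C^{n+1}$ on a fixed ellipse around $[-1,1]$. On $[-1,1]$ they are bounded by $C\bar\zeta^{-n}$. Given $0<\zeta<\bar\zeta$, the three-circles theorem, applied through the Joukowski map, yields an open ellipse $U\supset[-1,1]$ on which $|g_n|\le C\zeta^{-n}$. Hence $\sum_n(-y_2)^ng_n(y_1)$ extends $G$ holomorphically to $U\times\{|y_2|<\zeta\}$.

*Step 2: extension to two tubes.* On each of the convex sets $\{\pm\gamma\operatorname{Im}y_1>\|T_2\|\,|\operatorname{Im}y_2|\}$, the operator in (4.5) has a definite imaginary part. Thus (4.5) is holomorphic there. For real $y_2$, the inverse has norm at most $1/(\gamma|\operatorname{Im}y_1|)$. This extension agrees with that of Step 1 for small $y_2$, by the Neumann series, and therefore on the convex intersection of their domains.

*Step 3: subharmonicity.* Fix a real $x$ with $|x|<\zeta$, and put $d_n(y_1)=\partial_{y_2}^nG(y_1,x)/n!$. By Steps 1 and 2, $d_n$ is holomorphic on $U\cup\{\operatorname{Im}y_1\ne0\}$, which contains the closed unit disc. Differentiating (4.5) gives

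$$|d_n(e^{i\varphi})|\le\|v\|_V^2\,\|T_2\|^n\,(\gamma|\sin\varphi|)^{-n-1}.$$

The function $\log|d_n|$ is subharmonic, and the mean of $\log|\sin\varphi|$ is $-\log2$. Consequently,

$$|d_n(0)|\le\|v\|_V^2\,\|T_2\|^n\,(2/\gamma)^{n+1}.$$

So $G(0,\cdot)$ extends holomorphically to the disc of radius $\gamma/(2\|T_2\|)$ about every $x\in(-\bar\zeta,\bar\zeta)$. By Stieltjes inversion in (4.6), these discs contain no point $-1/\lambda$ with $0\ne\lambda\in\operatorname{supp}\mu_0$. □

*Proof of Theorem 4.5.* (i) Let $F=S(\cdot)w$. By Lemma 4.7 we can choose $\rho(\bar\zeta)<\rho_-<\rho_+<\rho(\zeta_0)$, where $\rho(\infty)=\infty$. The vector $v$ lies in the spectral subspace of $T_2$ for $[-1/\zeta_0,1/\zeta_0]$. Hence $(I+y_2T_2)^{-1}v$ extends holomorphically to a neighborhood of $\mathcal E_{\rho_+}$, and (3.1) gives $\|\Delta_{ke_2}F\|\le C\rho_+^{-m_k}$.

On the other hand,

$$\int_Dw\,H_kF\,dx=\int(E-Q_{k-1})\big[(1+\lambda y)^{-1}\big]\,d\bar\mu(\lambda).$$

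By symmetry, the integrand equals $\zeta\,(E-Q_{k-1})[(\zeta-y)^{-1}]$ with $\zeta=1/|\lambda|$. Choose $\bar\zeta<\zeta_1<\zeta_2$ with $\rho(\zeta_1)<\rho_-<\rho(\zeta_2)$, and let $k$ be large.

- The range $\bar\zeta\le\zeta\le\zeta_1$ has positive measure. By Lemma 3.3(ii), it contributes at least $c\,m_k^{-3}\rho(\zeta_1)^{-m_k}$.
- The range $\zeta_1<\zeta\le\zeta_2$ contributes a nonnegative amount, by the same lemma.
- The remaining range contributes $O(\rho_-^{-m_k})$, by (3.1).

Therefore

$$\rho_-^{m_k}\int_Dw\,H_kF\,dx\to\infty\qquad\text{for every }\rho_->\rho(\bar\zeta), \tag{4.7}$$

and Lemma 4.6 applies.

(ii) Let $\zeta_*=1/\|T_2\|$. Since $S(0)L^\infty(D)$ is dense in $V$, there is $w_0\in L^\infty(D)$ for which $S(0)w_0$ has a nonzero component in the spectral subspace of $T_2$ for $|\lambda|>1/(\zeta_*+\gamma\zeta_*/2)$. For this $w_0$ we have $\zeta_0<\zeta_*+\gamma\zeta_*/2$, so Lemma 4.7 gives $\bar\zeta<\zeta_*$. Fix $\rho(\bar\zeta)<\rho_-<\rho_+<\rho(\zeta_*)$.

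The operator $S(y_2e_2)$ is holomorphic near $\mathcal E_{\rho_+}$. Every integrand $F_{g,w}=S^2g-Sw$ thus satisfies the first hypothesis of Lemma 4.6. It satisfies the second unless $(g,w)$ belongs to

$$\mathcal L=\Big\{(g,w)\in L^2\times L^\infty:\ \sup_k\rho_-^{m_k}\|H_kF_{g,w}\|<\infty\Big\}.$$

This is a linear subspace, and it does not contain $(0,w_0)$, by (4.7).

Finally, $p(\cdot;z_*)=F_{f+z_*,\bar w}$, and the optimality condition gives

$$f+z_*=(\alpha I+E[S^2])^{-1}(\alpha f+E[S]\bar w).$$

Hence $(f,\bar w)\mapsto(f+z_*,\bar w)$ is a linear bijection, and the preimage of $\mathcal L$ is a proper subspace. □

REMARK 4.8. Part (i) carries over to adaptive Clenshaw–Curtis *interpolation* in $L^\infty(\Gamma;V)$, with the interpolation error in place of $\mathcal T$. The Lebesgue constants are $O(k)$, so the upper bounds persist. If $ke_2\notin\mathcal O$, the interpolant has degree below $m_k$ in $y_2$ and is annihilated by $H_k$. Its error is therefore at least $\|H_kF\|_V/2$. In this norm, the reliability hypothesis made for the Gerstner–Griebel algorithm in [7] fails for all the problems in (i).

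## 5. Trust Regions

### 5.1. The Algorithm

We consider the classical trust-region variant of [15] with a standard radius update. As in the theory of [15], the acceptance test uses exact values of $J$.

ALGORITHM 5.1. *Choose $z_0$, $0<\delta_0\le\delta_{\max}$, $\xi>0$, $\varrho,\gamma_1\in(0,1)$, and $\gamma_2\ge1$. Set $\mathcal O=\{0\}$, and let $\mathcal I$ always denote $\mathcal O\cup\mathcal N^+(\mathcal O)$. For $i=0,1,\dots$:*

1. ***Model update.*** *Apply greedy steps for $p(\cdot;z_i)$ to $\mathcal O$ until*
$$\eta(\mathcal O;z_i)\le\xi\min\{\|\nabla J_{\mathcal I}(z_i)\|,\delta_i\}. \tag{5.1}$$
*Set $g_i=\nabla J_{\mathcal I}(z_i)$.*
2. ***Step computation.*** *Find $\hat z_i$ with $\|\hat z_i-z_i\|\le\delta_i$ and*
$$\operatorname{pred}_i:=J_{\mathcal I}(z_i)-J_{\mathcal I}(\hat z_i)\ge\kappa_0\|g_i\|\min\{\delta_i,\|g_i\|\}. \tag{5.2}$$
3. ***Acceptance and radius update.*** *If $J(z_i)-J(\hat z_i)\ge\varrho\operatorname{pred}_i$, set $z_{i+1}=\hat z_i$ and choose $\delta_{i+1}\in[\delta_i,\min\{\gamma_2\delta_i,\delta_{\max}\}]$. Otherwise set $z_{i+1}=z_i$ and $\delta_{i+1}=\gamma_1\delta_i$.*

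The listing in [15, Alg. 4.4] can be read as moving all neighbors into $\mathcal O$ at each iteration. The grid in [15, Table 5.3] stays fixed over several iterations, so we carry $\mathcal O$ over unchanged. Part (i) of Theorem 5.2 holds under either reading.

Since $J(z_i)\le J(z_0)$, all iterates and trial points lie in $B_R$ once $R\ge\sqrt{2J(z_0)/\alpha}+\delta_{\max}$. Such an $R$ can be chosen independently of $M$ and $\sigma$.

Cauchy's estimate and Lemma 2.3 give $\|p(\cdot;z)-p(\cdot;z')\|_{\mathcal P}\le C\|z-z'\|$ on $B_R$. By Lemma 3.2, $\nabla J$ and all $\nabla J_{\mathcal I}$ then have a common Lipschitz constant $\Lambda\ge1$ on $B_R$, although some quadrature weights are negative. A steepest descent step of length $\min\{\delta_i,\|g_i\|/\Lambda\}$ satisfies (5.2) with $\kappa_0=1/(2\Lambda)$. We allow any fixed $\kappa_0>0$ for which Step 2 can be carried out.

### 5.2. Convergence without the Gradient Condition

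If $\eta$ is replaced by $\eta^\theta$ in (5.1), Theorem 4.2 yields the gradient condition [15, (4.3a)]. In this sense $\eta^\theta$ is the estimator requested in [15]. The next theorem shows that the method converges even without this replacement.

THEOREM 5.2. *(i) Let the hypotheses of Theorem 4.2 hold, or those of Theorem 4.4 with $\sigma$ outside the exceptional set. If Step 1 does not terminate at some iterate, that iterate is a stationary point of $J$. Otherwise,*

$$\lim_{i\to\infty}\|\nabla J(z_i)\|=0 .$$

*(ii) Let the hypotheses of Theorem 4.2 hold, and let $0<\epsilon\le1$. An iterate with $\|\nabla J(z_i)\|\le\epsilon$ is reached within $C\epsilon^{-2/\theta}$ iterations. Every model built before then uses at most*

$$3M+C\epsilon^{-2q/(\theta(1-q))}$$

*nodes. The constant $C$ does not depend on $M$.*

Appendix A contains the proof. A model gradient costs one state solve and one adjoint solve per node. The product of the two bounds thus controls the total number of solves spent on gradients and adaptation. It does not include the evaluations of $J$ in Step 3.

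## 6. Examples

### 6.1. A Semilinear Problem with Constant Target

Let $D=(0,1)$, $N(u)=u^3$, $\bar w=1$, $s>3/2$, and

$$a(y,x)=2+\sigma\sum_{j=1}^My_j\,j^{-s-2}\cos(j\pi x).$$

Assumption 2.1 holds. Assumption 2.2 holds with $x_0=0$ and $t=2$. Theorems 4.2 and 5.2 therefore apply with Gauss rules for all $\sigma\in(0,1]$, $\alpha>0$, and $f\in L^2(D)$. The target is analytic here. The singularity used in Lemma 4.1 comes from its mismatch with the Dirichlet condition.

### 6.2. Loss of the Convergence Rate

Let $D=(0,1)$, $N=0$, $f=0$, $\bar w=1$, and $s>3/2$. For $0<b<1/2$, let

$$a(y)=1+b\,y_1+b\,y_2+\frac{1-2b}2\sum_{j=3}^Mj^{-s}y_j,\qquad\theta_*=\frac{\operatorname{arcosh}(1/b-1)}{\operatorname{arcosh}(1/b)} .$$

Both assumptions hold, with $x_0=0$ and $t=0$. In this example the loss affects the actual gradient error, at every control.

THEOREM 6.1. *Use Gauss rules, and fix $z\in L^2(D)$ and $\theta\in(\theta_*,1)$. Apply Algorithm 3.1 to $p(\cdot;z)$, and put $\varepsilon_{n,M}=\|\nabla J(z)-\nabla J_{\mathcal I_n}(z)\|$.*

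*(i) For every $M\ge2$, we have $\varepsilon_{n,M}>\eta(\mathcal O_n;z)^\theta$ for infinitely many $n$.*

*(ii) For infinitely many $n$, we have $\varepsilon_{n,M}\ge n^{-2s\theta}$ for all $M\ge n$.*

*Proof.* With $S_0=S(0)$ we have $p=a^{-2}S_0^2z-a^{-1}S_0\bar w$. The function $S_0\bar w$ is not a multiple of $S_0^2z$, because $\bar w\notin H_0^1(D)$. Hence there is a bounded linear functional $\ell$, independent of $M$, with $\ell(p)=1/a$. All surpluses of $1/a$ are positive by Lemma 3.3(i), so

$$\varepsilon_{n,M}\ge c\sum_{\nu\notin\mathcal I_n}\Delta_\nu[1/a].$$

In Section 4.3 take $w=\bar w$. Then $\zeta_0=1/b$ and $\bar\zeta=1/b-1$. Choose $\rho(\bar\zeta)<\rho_-<\rho_+<\rho(\zeta_0)$ with $\log\rho_-/\log\rho_+<\theta$. By (3.1) and (4.7), for large $k$,

$$\|\Delta_{ke_2}p\|\le C\rho_+^{-m_k},\qquad H_k[1/a]\ge\rho_-^{-m_k}.$$

Neither left-hand side depends on $M$. If $ke_2\notin\mathcal O_n$, then $ke_2$ is the only index in the sum $H_k$ that can lie in $\mathcal I_n$. For large $k$, therefore,

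$$ke_2\notin\mathcal O_n\quad\Longrightarrow\quad\varepsilon_{n,M}\ge c\big(H_k[1/a]-\Delta_{ke_2}[1/a]\big)\ge c\rho_-^{-m_k}. \tag{6.1}$$

The proof of Lemma 4.6, with (6.1) in place of the lower bound for $\mathcal T$, gives (i).

For (ii), Lemma 3.3(i) gives $\|\Delta_{e_j}p\|\ge cj^{-2s}$. Let $n=\lfloor c'\rho_+^{m_k/(2s)}\rfloor$ with $c'$ small, and let $M\ge n$. Then $\|\Delta_{e_j}p\|>\|\Delta_{ke_2}p\|$ for all $j\le n$. Each $e_j$ is a neighbor until it is selected, so these $n$ indices are all selected before $ke_2$. Thus $ke_2\notin\mathcal O_n$, and (6.1) yields

$$\varepsilon_{n,M}\ge c\,n^{-2s\log\rho_-/\log\rho_+}\ge n^{-2s\theta}$$

for large $k$. □

The dimension-independent rate of the greedy algorithm is thus at most $2s\theta_*$, and $\theta_*\to0$ as $b\to1/2$. The a priori sets of Section 3.3 achieve every rate below $2s-3$ for each $b$. In particular, the exponents in Theorem 4.2 and Corollary 4.3 have no positive lower bound in terms of $s$, $t$, and $d$ alone. The restriction to small amplitudes in their explicit forms is necessary.

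### 6.3. False Convergence for a Compatible Target

Let $D=(0,\pi)$, $M=1$, $a=1+y/2$, $N=0$, $f=0$, $\bar w=\sin x$, and $\alpha=24/11$. Let $Q_1$ be the two-point Gauss rule. Then $Q_1[1/a]=12/11$ and $Q_1[1/a^2]=156/121$. At $z=\frac{11}{35}\sin x$ we have $p=(\frac{11}{35}a^{-2}-a^{-1})\sin x$, so

$$\Delta_1p=0,\qquad\alpha z+\Delta_0p=0,\qquad\nabla J(z)=\Big(\frac{116}{105}-\log3\Big)\sin x\ne0 .$$

For $\mathcal O=\{0\}$, both the indicator and the model gradient vanish. Started at $z$, the trust-region method reports convergence at a point that is not stationary. The condition on the target cannot be omitted from Theorem 4.2 or Theorem 5.2.

## 7. Conclusions

For linear affine diffusion with a positive first mode, the saturation inequality used to justify dimension-adaptive sparse grids fails for generic data. With Gauss rules and under Assumptions 2.1 and 2.2, it is replaced by a Hölder inequality that is uniform over bounded controls and in the stochastic dimension. This weaker inequality suffices for the convergence of the greedy algorithm and of the trust-region method with the unchanged indicator. The exponent affects the actual error: the greedy rate is within an additive constant of the a priori rate for small amplitudes, and it can be arbitrarily small at high contrast.

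The analysis is carried out before spatial discretization. Lemma 4.1 uses arbitrarily small spatial scales, so it does not transfer directly to a fixed mesh. The interface, Burgers, and Helmholtz examples of [15] are not of the form (2.1), (2.2) and are not covered. It remains open whether Hölder reliability holds for Clenshaw–Curtis rules, and whether it holds for modes with small supports.

## Appendix A. Convergence Proof

We follow the usual trust-region argument, with the reliability results of Section 4.2 in place of the gradient condition. Fix $\epsilon\in(0,1]$, and put $c_3=\min\{1/2,(1-\varrho)\kappa_0/4\}$. By Theorem 4.2 or Theorem 4.4, there is $\chi\in(0,\epsilon]$ such that, for $z\in B_R$,

$$\eta(\mathcal O;z)\le\chi\quad\Longrightarrow\quad\|\nabla J(z)-\nabla J_{\mathcal I}(z)\|\le c_3\epsilon . \tag{A.1}$$

Under Theorem 4.2 we take $\chi=c\,\epsilon^{1/\theta}$. Set $\underline\delta=\min\{\chi/\xi,\ c_3\epsilon/\Lambda\}$, so that $c\chi\le\underline\delta\le\epsilon/2$.

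LEMMA A.1. *Suppose $\|\nabla J(z_i)\|>\epsilon$.*

*(a) Step 1 makes a greedy step only if $\eta(\mathcal O;z_i)>\min\{\chi,\xi\epsilon/2,\xi\delta_i\}$, and it terminates.*

*(b) $\|g_i\|\ge\min\{\epsilon/2,\chi/\xi\}$.*

*(c) If $\delta_i\le\underline\delta$, the trial point is accepted.*

*Proof.* If $\eta(\mathcal O;z_i)\le\chi$, then (A.1) gives $\|\nabla J_{\mathcal I}(z_i)\|\ge\epsilon/2$. Hence (5.1) holds as soon as $\eta$ is at most the minimum in (a). Since $\eta\to0$ along any infinite sequence of greedy steps, Step 1 terminates. At termination, either $\eta\le\chi$ and $\|g_i\|\ge\epsilon/2$, or $\|g_i\|\ge\eta/\xi>\chi/\xi$. This proves (a) and (b).

If $\delta_i\le\underline\delta$, then (5.1) gives $\eta\le\chi$. Thus $\|g_i\|\ge\epsilon/2\ge\delta_i$ and $\operatorname{pred}_i\ge\kappa_0\epsilon\delta_i/2$. By (A.1) and the Lipschitz bounds,

$$|J(z_i)-J(\hat z_i)-\operatorname{pred}_i|\le c_3\epsilon\delta_i+\Lambda\delta_i^2\le2c_3\epsilon\delta_i\le(1-\varrho)\operatorname{pred}_i .$$

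This proves (c). □

LEMMA A.2. *Suppose $\|\nabla J(z_i)\|>\epsilon$ for $i_0\le i<i_1$, and put $\delta_*=\min\{\delta_{i_0},\gamma_1\underline\delta\}$. Then $\delta_i\ge\delta_*$ for $i_0\le i\le i_1$, and $i_1-i_0\le C\delta_*^{-2}$.*

*Proof.* The bound on the radii follows from Lemma A.1(c). Lemma A.1(b) gives $\|g_i\|\ge\underline\delta\ge\delta_*$, so each accepted step decreases $J$ by at least $\varrho\kappa_0\delta_*^2$. Since $J\ge0$, the number $n_a$ of accepted steps is at most $C\delta_*^{-2}$. The number $n_r$ of rejected steps satisfies $\delta_*\le\delta_{\max}\gamma_2^{n_a}\gamma_1^{n_r}$. Thus $n_r\le C(n_a+\log(\delta_{\max}/\delta_*))\le C\delta_*^{-2}$. □

*Proof of Theorem 5.2.* (i) By Lemma A.1(a), Step 1 terminates at every nonstationary iterate. Suppose that it always terminates. Let $\mathcal S$ be the set of accepted iterations with $\|\nabla J(z_i)\|>\epsilon$. For $i\in\mathcal S$, Lemma A.1(b) and (5.2) give

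$$J(z_i)-J(z_{i+1})\ge\varrho\kappa_0\,\underline\delta\,\min\{1,\underline\delta/\delta_{\max}\}\,\|z_{i+1}-z_i\| .$$

Hence $\sum_{i\in\mathcal S}\|z_{i+1}-z_i\|<\infty$. By Lemma A.2, for each $i$ there is a first $i'\ge i$ with $\|\nabla J(z_{i'})\|\le\epsilon$. Consequently,

$$\|\nabla J(z_i)\|\le\epsilon+\Lambda\sum_{l\in\mathcal S,\ l\ge i}\|z_{l+1}-z_l\| .$$

The upper limit of the left-hand side is at most $\epsilon$, and $\epsilon$ was arbitrary.

(ii) Apply Lemma A.2 with $i_0=0$. Then $\delta_*\ge c\chi$, which gives the iteration bound.

Before the first iterate with $\|\nabla J\|\le\epsilon$, a greedy step is made only if $\eta\ge c\chi$, by Lemmas A.1(a) and A.2. By (3.3) and Lemma 3.2, each selected index then satisfies $\beta_\nu\ge c\chi^{1/(1-q)}$. Let $n(\nu)=\prod_jn_{\nu_j}$ be the size of the tensor grid with index $\nu$. Since $n(\nu)\le\prod_j(1+2m_{\nu_j})$, estimate (3.2) yields

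$$W:=\sum_{\nu\in\mathcal O}n(\nu)\le C\chi^{-q/(1-q)} .$$

The model uses at most $\sum_{\nu\in\mathcal I}n(\nu)$ nodes. Neighbors of the form $e_j$ contribute at most $3M$. Every other neighbor has the form $\mu+e_j$ with $\mu\in\mathcal O$ and $e_j\in\mathcal O$, and $n(\mu+e_j)\le3n(\mu)$. These neighbors contribute at most $3|\mathcal O|W\le3W^2$. The total is at most $3M+C\chi^{-2q/(1-q)}$. Substituting $\chi=c\,\epsilon^{1/\theta}$ completes the proof. □
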